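\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}

\title{The Topology of Occupation: An Exact Worst-Case Forgetting Barrier\\ for Attention Lookups of Rank Two and Higher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An attention head can have room for a new skill and still be unable to reach it without dropping old ones. Dong (2026) derives a plasticity deadline for positional heads from their limited capacity, and leaves content-dependent attention of rank $r\ge2$ open. We determine how far such an obstruction extends for \emph{lookups}, in which a cue must attend to one token of a given context. With freely trainable keys, one head of rank two can hold any number of lookups. Yet suppose $H$ such heads of rank $r\ge2$ carry $m$ lookups and must acquire a capability with $K\le H$ parts. On the best continuous path, the number of old lookups lost at one moment is, in the worst case, \textbf{exactly} $\max\{0,\lfloor(\lfloor m/H\rfloor-r+1)/2\rfloor\}$. For large loads this is about half of one head's share, whatever $K$ is. The lower bound is topological and allows skills to move between heads. If all cues share one window, as in Dong's model, the barrier is zero. Training can also create the obstruction. For every $r\ge2$ we give a gated model with fixed embeddings in which gradient flow, started from small Gaussian keys and zero queries, learns the target if the new data arrive at once, and never learns it if they arrive late enough. The permitted share of target data tends to one as $K$ grows. Resetting the queries does not repair this, while resetting keys and queries does.
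\end{abstract}

\section{Introduction: rank two has the room; it may lack the route}
\label{sec:intro}

Dong \citep{dong} explains loss of plasticity by \emph{occupation}. Background skills claim attention heads, a positional head holds one pattern, and a $K$-part capability cannot form once fewer than $K$ heads are available. The argument is a count. A remark there extends it to scores of rank one, where a head holds two patterns. Content-dependent attention of rank two or more is listed as open.

The count cannot be continued. If the keys lie on a circle, a suitable query selects any one of them, so a head of rank two holds arbitrarily many patterns. What remains is a question about paths. Starting from a state that performs the old skills, can training \emph{get to} a state that performs the new one? If it must give up old skills on the way, how many?

We answer this exactly. For $H$ heads of rank $r\ge2$ with freely trainable keys, carrying $m$ lookup skills, the worst-case number that must be lost simultaneously is
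\begin{equation}
k(m,H,r)\;=\;\max\Big\{0,\ \Big\lfloor\tfrac12\big(\underbrace{\lfloor m/H\rfloor}_{\text{load of one head}}-\underbrace{(r-1)}_{\text{skills that can be shielded}}\big)\Big\rfloor\Big\}.
\label{eq:law}
\end{equation}
Read \emph{from below}, the formula says that occupation survives at every rank. A key can be enclosed by a sphere of other keys, every piece of which is guarded by old skills. This first becomes possible at $m=(r+1)H$, continuing the counts $H$ and $2H$ that block a one-part target in Dong's two cases. Read \emph{from above}, it limits every theorem of this kind: no instance forces more than half of one head's load to be forgotten, and the worst case does not grow with $K$ (\S\ref{sec:core}). In Dong's common-window setting no forgetting is forced at all (\S\ref{sec:none}). Finally, we show that gradient flow can enter such an enclosure from random initialization, which produces a permanent deadline (\S\ref{sec:deadline}).

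\textbf{Scope.} The results concern one attention layer, unbounded weights, and skills measured by attention mass. The lower bounds use constructed data. The deadline theorem also assumes gradient flow, fixed embeddings, and a fixed assignment of skills to heads. There are no experiments.

\section{Model and tools}
\label{sec:model}

\begin{definition}[Lookups and heads]
A \emph{lookup} is a pair $(C,o)$. The \emph{context} $C$ is a set of at least two tokens from a finite vocabulary, $o\in C$ is the \emph{answer}, and the other tokens of $C$ are \emph{distractors}. Token $j$ has a fixed embedding $\varphi_j\in\R^d$. A head of rank $r$ has keys $\kappa_j=W\varphi_j$ with $W\in\R^{r\times d}$ trainable, and one trainable query $q\in\R^r$ for each cue. The keys are \emph{free} if the embeddings are linearly independent, so that each key can be moved separately. The mass on the answer is
\[
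\alpha=\Big(1+\sum_{j\in C\setminus\{o\}}e^{-\ip{q}{\kappa_o-\kappa_j}}\Big)^{-1},
\]
and the numbers $\ip{q}{\kappa_o-\kappa_j}$ are the \emph{margins}. Fix $\delta\in(0,\frac12]$. The query \emph{serves} the lookup if $\alpha>1-\delta$.
\end{definition}

\begin{definition}[Formation and the forgetting barrier]
An \emph{instance} consists of $m$ lookups called \emph{skills}, each with its own cue, and a \emph{target} of $K\le H$ lookups that share one further cue. A skill is \emph{carried} if at least one of the $H$ heads serves it, and is \emph{lost} otherwise. The target is \emph{formed} if its parts are served by $K$ distinct heads. For a parameter state $\theta$ that carries every skill, the \emph{forgetting barrier} is
\[
\B(\theta)=\min_{(\theta_t)}\ \max_{0\le t\le1}\ \#\{\text{skills lost at }\theta_t\},
\]
where the minimum is over continuous paths from $\theta$ to a state in which the target is formed.
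\end{definition}

The path is arbitrary. It may use replay, any data schedule or continuous noise, and it may hand a skill from one head to another. Taking the tokens to be window offsets, and every context to be the whole window, gives the rank-$r$ version of the scores in \citep[App.~A]{dong}.

\paragraph{Cited.} We use two classical facts. The degree of a map $S^{r-1}\to\R^r\setminus\{0\}$ is a homotopy invariant. \emph{Gale's lemma} \citep{gale,matousek} states that for $k\ge1$ there are $2k+r-1$ unit vectors in $\R^r$ such that every open halfspace bounded by a hyperplane through the origin contains at least $k$ of them.

\paragraph{Elementary.} Part (b) of the next lemma is the ``stolen probability'' observation of \citet{demeter}.

\begin{lemma}[Serving and hiding]
\label{lem:basic}
\textbf{(a)} Serving is an open condition. For fixed keys, the queries that serve a lookup form a convex set. If all margins of $q$ are positive, every sufficiently large multiple of $q$ serves.
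\textbf{(b)} If $\kappa_o$ lies in the convex hull of the distractor keys, then $\alpha\le\frac12$ for every query.
\end{lemma}

\begin{proof}
(a) The function $1/\alpha$ is continuous and is convex in $q$. It tends to $1$ along a ray with positive margins. (b) A convex combination of the margins vanishes, so one of them is at most $0$.
\end{proof}

\begin{lemma}[A cage holds until it is touched]
\label{lem:cage}
Let $\Sigma$ be homeomorphic to $S^{r-1}$, and let $f_t:\Sigma\to\R^r$ be jointly continuous. Suppose that $f_0$ has no zero and has nonzero degree, and that $f_t$ has no zero for $t<t_0$. Then $0\in\conv f_t(\Sigma)$ for all $t\le t_0$.
\end{lemma}

\begin{proof}
If $0\notin\conv f_t(\Sigma)$, then $f_t(\Sigma)$ lies in an open halfspace that omits $0$, so $f_t$ has degree zero. Homotopy invariance excludes this for $t<t_0$. By compactness, lying in a given open halfspace is an open condition in $t$, so it is excluded at $t_0$ too.
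\end{proof}

\section{The mathematical core: a cage and its exact price}
\label{sec:core}

\subsection{The smallest cage}
\label{sec:simplex}

Take one head and tokens $*,0,\dots,r$. Put $\kappa_*=0$ and $\kappa_i=g_i$, where the unit vectors $g_i$ form a regular simplex. Skill $i$ must find $*$ when token $i$ is absent. The query $\Lambda g_i$ serves it for large $\Lambda$, with all margins equal to $\Lambda/r$. The target must find $*$ when all tokens are present. This requires $\kappa_*$ to leave the simplex, and each facet is the distractor set of a skill. Lemma~\ref{lem:cage}, applied to the boundary of the simplex, gives $\B\ge1$ however the other keys move.

\begin{remark}[Attention patterns do not reveal the cage]
Put instead $\kappa_i=-u/r$ for all $i$, with $u$ a unit vector, and give every skill the query $\Lambda u$. The margins are again $\Lambda/r$, but now $\B=0$. With the target query at zero, the two states have identical attention patterns on every lookup of the instance. Dong notes that the loss misses the deadline and proposes to monitor committed heads. At rank two and above, that monitor can miss the obstruction as well.
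\end{remark}

\subsection{The barrier law}

\begin{theorem}[Exact worst-case barrier]
\label{thm:law}
Let $r\ge2$ and $1\le K\le H$, let the keys be free, and let $k=k(m,H,r)$ be given by \eqref{eq:law}.

\textbf{(a) (lower bound)} There are an instance with $m$ skills and a state $\theta$ carrying them with $\B(\theta)\ge k$.

\textbf{(b) (upper bound)} For every instance with $m$ skills and every state $\theta$ carrying them, $\B(\theta)\le k$. The path can be chosen to end with the target formed and all $m$ skills carried.
\end{theorem}

\begin{proof}[Proof of (a)]
We may assume $k\ge1$, so that $\lfloor m/H\rfloor\ge2k+r-1$.

\emph{Directions.} Give each skill $i\in\{1,\dots,m\}$ a \emph{home} head, with at least $\lfloor m/H\rfloor$ skills per head. By Gale's lemma we can choose unit vectors $g_i$ such that, for every head and every unit $x$, at least $k$ of the skills at home in that head satisfy $\ip{g_i}{x}<0$. By compactness the same holds with $\ip{g_i}{x}\le-\gamma$, for some $\gamma\in(0,1]$. Triangulate $S^{r-1}$ with simplices of diameter less than $\gamma$, and let $X$ be the vertex set. Then:
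\begin{quote}
($\dagger$) For every simplex and every head, at least $k$ skills $i$ at home in that head have $\ip{g_i}{v}<0$ at all vertices $v$ of the simplex.
\end{quote}

\emph{The instance and the state.} Take a token $*$ and $m+1$ \emph{blocks} of tokens $\{b\}\times X$, for $b=0,\dots,m$. Block $b\ge1$ has the same home as skill $b$, and block $0$ has no home. In head $h$, put
\[
\kappa^h_*=0,\qquad
\kappa^h_{(b,v)}=\begin{cases}-g_b&\text{if $h$ is the home of block $b$,}\\ v&\text{otherwise.}\end{cases}
\]
Skill $i$, with home $h$, has answer $*$. Its distractors are all block tokens $j$ with $\ip{g_i}{\kappa^h_j}<0$ in this initial state. They include the whole of block $i$. Its query in head $h$ is a large multiple of $g_i$, which serves it. The first part of the target has answer $*$ and has block $0$ as its distractors. The other parts are two-token lookups on fresh tokens. All remaining parameters are zero.

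\emph{The obstruction.} Consider a path that ends with the target formed. For each head $h$ and each block $b$ whose home is not $h$, set
\[
f^{h,b}_t(x)=\sum_{v\in X}\lambda_v(x)\big(\kappa^h_{(b,v)}(t)-\kappa^h_*(t)\big),
\]
where the $\lambda_v(x)$ are the barycentric coordinates of $x\in S^{r-1}$. Since $|f_0^{h,b}(x)-x|<1$, each map starts without zeros and with degree one. By Lemmas~\ref{lem:cage} and~\ref{lem:basic}(b), the following holds up to and including the first time $t_0$ at which any of these maps has a zero:
\begin{quote}
($\ddagger$) If $h$ is not the home of block $b$, then head $h$ gives $*$ mass at most $\frac12$ in every context that contains block $b$.
\end{quote}
For $b=0$ this says that the target is not formed, so $t_0$ exists.

At $t_0$, some $\kappa^h_*$ lies in the convex hull of the keys $\kappa^h_{(b,v)}$, where $v$ ranges over the vertices of one simplex. By ($\dagger$), these tokens are all distractors for at least $k$ skills at home in $h$. By Lemma~\ref{lem:basic}(b), head $h$ serves none of those skills. By ($\ddagger$) no other head serves them either, because the context of skill $i$ contains block $i$. So $k$ skills are lost at $t_0$.
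\end{proof}

\begin{proof}[Proof of (b)]
Assign each skill to a head that serves it, and choose a head with $n\le\lfloor m/H\rfloor$ assigned skills. We first rebuild this head, leaving the others fixed.

\emph{A direction.} Choose a unit vector $v$ orthogonal to $\min(n,r-1)$ of the $n$ queries. Call an assigned skill \emph{up}, \emph{level} or \emph{down} according to the sign of $\ip{q}{v}$. Let $U_j$ and $D_j$ count the up and down skills with answer $j$. Write $U,D$ for their sums over $j$, and $U^{\max},D^{\max}$ for their maxima. The two numbers
\[
U-U^{\max}+D^{\max}\qquad\text{and}\qquad D-D^{\max}+U^{\max}
\]
are exchanged when $v$ is replaced by $-v$. Their sum is $U+D\le\max(0,n-r+1)$. We may therefore choose the sign of $v$ so that
\begin{equation}
U-U^{\max}+D^{\max}\le k.
\label{eq:sign}
\end{equation}

\emph{A destination.} Let $y_j$ be the projection of $\kappa_j$ onto $v^\perp$. Since $r\ge2$ and serving is open, a small initial motion makes the $y_j$ distinct without losing a skill. Lift them to a paraboloid,
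\[
z_j=y_j+\big(\Lambda-\tfrac12|y_j|^2\big)v,
\]
with $\Lambda$ so large that every $z_j-\kappa_j$ is a positive multiple of $v$. For $w_j=v+y_j$, $l\ne j$ and $s\ge0$,
\begin{equation}
\ip{w_j}{z_j-(z_l-sv)}=\tfrac12|y_j-y_l|^2+s>0.
\label{eq:lift}
\end{equation}
So once key $j$ is at $z_j$, a fixed large multiple $\hat w_j$ of $w_j$ serves every lookup with answer $j$. It does so wherever each other key lies on its segment $[\kappa_l,z_l]$.

\emph{The motion.} Move the keys along their segments one at a time, beginning with a token $j_1$ for which $U_{j_1}=U^{\max}$. When key $j$ arrives, move the queries of the assigned skills with answer $j$ in straight lines to $\hat w_j$. Call these two steps \emph{stage $j$}. By convexity, a skill that is served when its query starts to move stays served. By \eqref{eq:lift}, every skill is served from the end of its own stage onward.

Level skills are never lost, because motion along $v$ does not change their margins. Up skills with answer $j_1$ are never lost, because their answer moves first and its motion raises their margins. A down skill is served until its own stage begins, because until then the motion only lowers the scores of its distractors. Hence the only skills that can be lost in stage $j$ are up skills with an answer other than $j_1$, and down skills with answer $j$. By \eqref{eq:sign}, there are at most $k$ of these.

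\emph{The remaining heads.} Now move this head's query for every other skill to the corresponding $\hat w_j$. The head then carries all $m$ skills alone, so the other heads can be changed freely. Give them the keys $z_j$, and set the target queries of $K$ heads to the vectors $\hat w_j$ of the $K$ answers.
\end{proof}

\begin{remark}[The worst case does not add over parts]
Suppose $H$ positional heads carry $H$ skills on distinct offsets. A target on $K$ other offsets then costs $K$ skills, one per part. At rank $r\ge2$ the worst case is the same for every $K$, because one rebuilt head can take over from all the others. This is a statement about forgetting, and does not bound waiting times.
\end{remark}

\begin{remark}[A spare coordinate]
Adding one coordinate to one head, initially zero in every query, makes $\B=0$: take $v$ along the new axis. Part (a) shows that a large rank from the outset gives no such guarantee.
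\end{remark}

\begin{remark}[Robustness of the lower bound]
The proof of (a) applies to every state near $\theta$. If each distractor is repeated $N$ times in its context, the $k$ lost skills have mass at most $1/(N+1)$ in every head. For a discrete optimizer, join consecutive iterates by segments. If no margin varies by more than $\Delta$ on a segment, then a run that forms the target has an iterate at which $k$ skills have mass at most $1/(1+e^{-\Delta})$ in every head.
\end{remark}

\subsection{The same lower bound with short contexts}

The triangulation above is large because it must resist keys that move independently. If the keys are projections of fixed embeddings of dimension about $Hr$, the usual width of a multi-head layer, small instances suffice.

\begin{corollary}[Small instances with fixed embeddings]
\label{cor:small}
Theorem~\ref{thm:law}(a) also holds with fixed embeddings of dimension $Hr+1$ and contexts of at most $Hr+2$ tokens. All lookups of the instance can be served using a single key matrix of rank one.
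\end{corollary}

\begin{proof}
For a block token $j$, let $\zeta_j=(\kappa^1_j,\dots,\kappa^H_j)\in\R^{Hr}$ list its initial keys. Embed a point $\zeta\in\R^{Hr}$ as $(\zeta,0)$ and embed $*$ as $(0,1)$. Start $W^h$ at the projection onto the $h$-th group of $r$ coordinates.

The distractors of skill $i$, with home $h$, lie in the open halfspace $\{\zeta:\ip{g_i}{\zeta^h}<0\}$. Replace them by the $Hr+1$ vertices of a simplex that contains them and lies in that halfspace. A large multiple of $g_i$ still serves the skill. Replace the distractors of the target's first part by the vertices of any simplex containing them, and place the fresh tokens at distinct points $\zeta$.

For every key matrix, the keys of the old distractors lie in the convex hull of the keys of the new ones. The obstruction argument therefore goes through unchanged. For the last claim, take as scalar keys a generic linear functional of $\zeta$, and give $*$ the largest key.
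\end{proof}

\section{Where no cage exists: common windows and very short contexts}
\label{sec:none}

Our examples ask for one token in several incomparable contexts. With free keys this feature is necessary, and the model of \citep{dong} does not have it.

\begin{proposition}[Zero barrier]
\label{prop:zero}
Let $r\ge2$ and let the keys be free. Then $\B(\theta)=0$ for every state $\theta$ carrying the skills, in each of these cases:

\textbf{(a)} The contexts of skills with the same answer are totally ordered by inclusion. This includes a common window and causal prefixes.

\textbf{(b)} Every skill's context has at most $r$ tokens.
\end{proposition}

\begin{proof}
Assign each skill to a head that serves it. It suffices to move the keys of each head into strictly convex position while keeping its assigned skills served, since every lookup then has a serving query.

(a) Among the assigned skills with answer $j$, the query of one with the largest context serves them all. By convexity we can move all their queries to it. Perturb these common queries to be nonzero with distinct unit directions $u_j$, and choose further distinct unit vectors $u_j$ for the other tokens. This is possible because $r\ge2$. Now move every key by $\kappa_j\mapsto\kappa_j+su_j$. Each margin increases at rate $|q|(1-\ip{u_j}{u_l})>0$. For large $s$, each $u_j$ strictly separates key $j$ from all the others.

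(b) Consider the key configurations in which some assigned answer lies in the convex hull of its at most $r-1$ distractors. They form a closed semialgebraic set of codimension at least two, so the complement is path-connected. Take a path in the complement from the given keys to strictly convex position. Along it, each skill has a nonempty convex set of serving queries, and a query that serves at one time serves at nearby times. A partition of unity gives continuous serving queries that start from the given ones.
\end{proof}

The example of \S\ref{sec:simplex} has skill contexts of $r+1$ tokens, so (b) is sharp. Part (a) shows that Dong's exclusivity argument ends at rank one in its own setting. Any deadline there at higher rank must come from the optimizer or from a constraint on the weights.

\section{Training builds the cage: a deadline at every rank}
\label{sec:deadline}

The state in Theorem~\ref{thm:law}(a) was set by hand. We now show that gradient flow reaches states of the same kind, on data chosen independently of the initialization.

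\emph{The heads.} Fix $r\ge2$, $K\ge1$ and $p\ge r$, and in this section put $k=p-r+1$. There are $K$ heads. Each has its own copy of the vocabulary and skills below, and a fixed gate reads those skills only from that head. The tokens are $*$, embedded as $(0,1)\in\R^{r+1}$, and finitely many points $x\in\R^r$, embedded as $(x,0)$. Writing $W=[A\mid b]$, the keys are $\kappa_x=Ax$ and $\kappa_*=b$.

\emph{The geometry.} Choose $p$ unit vectors in $\R^r$, any $r$ of them independent, and let $\mathcal G$ consist of these vectors and their negatives. A nonzero $x$ is orthogonal to at most $r-1$ of the $p$ vectors. By compactness there is a $\gamma>0$ such that every unit $x$ has $\ip{g}{x}\le-\gamma$ for at least $k$ vectors $g\in\mathcal G$. For $\rho>0$, choose simplices with vertex sets $T_g=-T_{-g}$ of size $r+1$ such that
\[
\{x:|x|=\rho,\ \ip{g}{x}\le-\gamma\rho\}\ \subset\ \conv T_g\ \subset\ \{x:\ip{g}{x}<0\}.
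\]
Rescale so that $\rho\le r^{-1/2}$ and all vertices have norm at most $\frac12$. Every point of the sphere $|x|=\rho$ then lies in at least $k$ of the simplices, and in the convex hull of the signed basis vectors $\pm e_1,\dots,\pm e_r$.

\emph{The data.} Each head has three kinds of lookup.
\begin{itemize}
\item There are $r$ \emph{base skills}, with context $\{e_a,-e_a\}$ and answer $e_a$.
\item There are $2p$ \emph{wall skills}, with context $\{*\}\cup T_g$ and answer $*$.
\item There is one \emph{target part}, with context $\{*,\pm e_1,\dots,\pm e_r\}$ and answer $*$. Its mass in head $h$ is $\alpha_h$.
\end{itemize}
Each skill has loss $-\ln\alpha$, the cross-entropy of copying the attended token. The target has loss
\[
L_Q=-\ln\frac{1+P}{2},\qquad P=\prod_{h=1}^K\alpha_h.
\]
This is a parity task without partial credit. If tokens hold independent fair bits and each head samples one token by attention, then the parity of the sampled bits equals that of the $K$ answers with probability $(1+P)/2$.

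\emph{The protocol.} All queries start at zero. The key matrices start at $\eps Z^h$, where the $Z^h$ have independent standard Gaussian entries. Run gradient flow on the sum of the base losses for a time $S$. Then switch permanently to gradient flow on
\[
L=\sum_{\text{base and wall skills}}(-\ln\alpha)\;+\;c\,L_Q .
\]
The loss after the switch does not depend on $S$, and its infimum is zero, as in Corollary~\ref{cor:small}.

\begin{theorem}[A topological deadline]
\label{thm:deadline}
In this model, let $0<c\le2^{K-1}k$. Almost surely the following hold.

\textbf{(i) (early data succeed)} If $S=0$ and $\eps$ is small enough, the target forms in finite time.

\textbf{(ii) (late data never succeed)} For every $\eps>0$ there is a finite $S_0$ such that, if $S\ge S_0$, then $\alpha_h\le\frac12$ for every head at all times after the switch. Moreover, within one time unit of the switch the flow visits a state that carries every skill. On any continuous path from that state to formation, each head at some moment loses at least $p-r+1$ of its $2p+r$ skills.

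\textbf{(iii) (the damage is in the keys)} Statement (ii) remains true if all queries are reset to zero at the switch. If the key matrices are also redrawn at a small enough scale, the target forms.
\end{theorem}

\emph{Outline} (the full proof is in App.~\ref{app:deadline}). From a small start, the fastest-growing mode separates $\kappa_*$ from all other keys, which solves the wall skills and the target together. Aging instead inflates $A$ until the other keys surround $\kappa_*$. The wall skills are then learned by tiny changes to their queries, before the keys can rearrange. From then on, opening a cage costs at least $k\ln2$, while the target can gain at most $c\,2^{-K}$ before the first cage opens.

\begin{remark}[The target may dominate the data]
At the largest allowed $c$, the target's share $c/(c+K(2p+r))$ tends to one as $K\to\infty$ with $p$ and $r$ fixed. No weight decay or persistent restoring force is assumed, and the conclusion holds for all time. The confinement bound in \citep{dong} uses such a force and weakens linearly with the horizon. That bound, however, is for noisy discrete steps, and ours is for the flow.
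\end{remark}

\section{Scope and open questions}
\label{sec:scope}

Theorem~\ref{thm:law} is a worst-case statement, and we do not claim that natural language produces cages. Skills are judged by attention mass, as in \citep{dong}; readouts that decode diffuse or combined patterns are not covered. Keys do not depend on the surrounding context. Our examples use the same answer token for the target and for old skills, so they do not satisfy Dong's disjointness assumption (G3).

The upper bounds need free keys and may use large weights. They exhibit a path and do not show that an optimizer follows it. The lower bound needs either a large vocabulary or fixed embeddings. In Theorem~\ref{thm:deadline} the wall skills arrive together with the target, and nothing is claimed for intermediate values of $S$.

Two questions remain. With free keys, can a vocabulary polynomial in $r$ force the loss of a constant fraction of a head's skills? And in a common window, where there is no barrier, does gradient flow at rank two learn the target from almost every state?

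\section{Related work: capacity, connectivity, and the stability gap}
\label{sec:related}

\textbf{Occupation and plasticity.} The gated setting, the definition of carrying by attention mass, the withhold-and-switch protocol, the query--key reset and the rank-two question all come from \citet{dong}. \citet{joudaki} explain loss of plasticity by invariant manifolds of frozen or cloned units, and find that noise often allows escape. The states in Theorem~\ref{thm:law}(a) form a set with nonempty interior, and the bound applies to every continuous path.

\textbf{Mode connectivity.} The closest earlier theorem is that of \citet{kuditipudi}. For every width they construct data, generated by a two-unit teacher, on which the global minima of a two-layer ReLU network are disconnected. They also show that dispensable units give connectivity, which is the idea behind our spare coordinate. Their counterexample theorem does not state the height of the barrier or whether training meets it. For attention lookups we obtain the exact worst-case height, and we show that training can meet a barrier of nearly half a head's load. \citet{nurisso} find a different topological obstruction in shallow ReLU networks, which comes from the conserved quantities of gradient flow.

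\textbf{The stability gap.} Old skills often dip when a new task begins \citep{delange}, even under joint training \citep{hess}. \citet{hess} hypothesized that a path without the dip exists, and \citet{kamath} found such paths in experiments. Theorem~\ref{thm:law} shows that in our model the dip can be unavoidable, and gives its largest unavoidable depth.

\textbf{Limits of low rank.} Bounds for softmax outputs \citep{demeter}, retrieval \citep{weller} and triplet embeddings \citep{arvanitakis} concern what a given embedding or dimension cannot represent. Our instances are representable at rank one.

\textbf{Techniques.} The pairing of Gale's lemma with a topological argument follows B\'ar\'any's proof of Kneser's conjecture \citep{barany}. Lifting to a paraboloid is standard in computational geometry. The two halves of Theorem~\ref{thm:deadline} adapt the small-initialization analysis of \citet{li} and the lazy-training idea of \citet{chizat}.

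\section{Conclusion}

Occupation as a count of patterns ends at rank one. For lookups with free keys at higher rank, what replaces it depends on the contexts. A common window forces no forgetting. Varying contexts can force the loss of exactly $k(m,H,r)$ skills, and never more. In a gated model with fixed embeddings, gradient flow creates such an obstruction after a long enough wait, even though the heads have the capacity for everything they are asked to learn.

\appendix
\section{The deadline theorem: full proof}
\label{app:deadline}

Almost surely, in every head the initial $A$ is invertible and the initial $b$ is nonzero. We work on this event. Since the losses are nonnegative, the energy identity and Cauchy--Schwarz give
\begin{equation}
|\theta(t+s)-\theta(t)|\le\sqrt{s\,L(\theta(t))}
\label{eq:move}
\end{equation}
after the switch, and likewise before it. In particular the flow exists for all time.

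\subsection{Early data: proof of (i)}

\begin{lemma}[Leaving the origin]
\label{lem:origin}
Let $\dot\theta=M\theta+R(\theta)$, where $R$ is smooth with $R(0)=0$ and $DR(0)=0$. Let $M$ be symmetric, with top eigenvalue $\sigma>0$ and corresponding eigenprojection $\Pi$. Fix $\theta_0$. There are $C,\eta_0>0$ with the following property. For $\eps<\eta\le\eta_0$, at the time $t_\eta=\sigma^{-1}\ln(\eta/\eps)$, the solution from $\eps\Pi\theta_0$ is within $C\eta^2$ of $\eta\Pi\theta_0$. For fixed $\eta$, its distance at that time from the solution from $\eps\theta_0$ tends to zero as $\eps\to0$.
\end{lemma}

\begin{proof}
For small $\eta_0$, Duhamel's formula and a continuity argument show that both solutions satisfy
\[
|\theta(t)|\le C\eps e^{\sigma t},\qquad|\theta(t)-e^{Mt}\theta(0)|\le C\eps^2e^{2\sigma t}\qquad(t\le t_{\eta_0}).
\]
This gives the first claim. For fixed $\eta'<\eta$, the spectral gap then shows that the two solutions differ at $t_{\eta'}$ by at most $2C\eta'^2+o(1)$. Their distance grows at relative rate at most $\sigma+O(\eps e^{\sigma t})$, so at $t_\eta$ it is $O(\eta\eta')+o(1)$. Let $\eps\to0$ and then $\eta'\to0$.
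\end{proof}

\emph{The top mode.} Near the origin,
\[
L=L(0)-\sum_h\sum_i\ip{q^h_i}{W^hG_i}+O(|\theta|^4),
\]
where $i$ ranges over the lookups of a head. For a base skill, $G_i=(e_a,0)$. For a wall skill, $G_i=\frac{r+1}{r+2}(-\bar x_g,1)$, where $\bar x_g$ is the mean of $T_g$. For the target, $G_i$ is a positive multiple of $(0,1)$. The positive eigenvalues of the linearized flow are the square roots of the nonzero eigenvalues of $\sum_iG_iG_i^\top$.

Since $\sum_g\bar x_g=0$, this matrix is block diagonal. Its last diagonal entry exceeds $\mu=2p\,(\frac{r+1}{r+2})^2\ge\frac94$. Its other block has norm at most $1+\mu/4<\mu$, because $|\bar x_g|\le\frac12$. So its top eigenvector is $(0,1)$. Write the initial state as $\eps\theta_0$, and let $u_h$ be the unit vector along the initial $b$ of head $h$. Then in each head $\Pi\theta_0$ has the form
\begin{equation}
A=0,\quad b=\beta_hu_h,\quad q_{\rm base}=0,\quad q_{\rm wall}=\omega_hu_h,\quad q_{\rm target}=\tau_hu_h,
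\label{eq:sym}
\end{equation}
with $\beta_h,\omega_h,\tau_h>0$.

\emph{The flow from the top mode.} States of the form \eqref{eq:sym}, with arbitrary real coefficients, form an invariant linear subspace. Indeed, the base queries have zero gradient there, all wall queries of a head have the same gradient, and the contributions to $\dot A$ cancel under $x\mapsto-x$. Let $\Gamma$ be the part of this subspace where all coefficients are positive. On $\Gamma$ every coefficient increases, $P\ge(2r+1)^{-K}$, and
\[
\dot\tau_h=\frac{cP}{1+P}(1-\alpha_h)\beta_h,\qquad\alpha_h=\frac1{1+2r\,e^{-\tau_h\beta_h}}.
\]
If the increasing function $\alpha_h$ had a limit below $1$, then $\tau_h$ would tend to infinity, which is a contradiction. So the target forms from every point of $\Gamma$.

The set of states from which the target forms is open, and it contains $\Gamma$. For a small fixed $\eta$, the points of the subspace within $C\eta^2$ of $\eta\Pi\theta_0$ form a compact subset of $\Gamma$. By Lemma~\ref{lem:origin}, the distance from the true state at time $t_\eta$ to this compact set tends to zero with $\eps$. This proves (i).

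\subsection{Late data: proof of (ii) and (iii)}

Fix $\eps$. All asymptotics below are as $S\to\infty$.

\emph{Aging inflates the keys.} Before the switch, base skill $a$ involves only its query $q_a$ and the column $A_a=Ae_a$. They satisfy $\dot A_a=2(1-\alpha)q_a$ and $\dot q_a=2(1-\alpha)A_a$. Hence
\[
A_a=\cosh(s_a)\,A_a(0),\qquad q_a=\sinh(s_a)\,A_a(0),\qquad\dot s_a=2(1-\alpha).
\]
Here $\dot s_a$ is a positive continuous function of $s_a$, so $s_a\to\infty$. All other parameters stay fixed. Write $A_S$ for the matrix at the switch. Since $A(0)$ is invertible, the least singular value $\lambda$ of $A_S$ tends to infinity.

\emph{The cage is in place.} At the switch, $L\le K(r\ln2+2p\ln(r+2))+c\ln2$, whether or not the queries are reset. By \eqref{eq:move}, throughout $[S,S+1]$ we have
\begin{equation}
A(t)=A_S+O(1),\qquad b(t)=O(1).
\label{eq:lazy}
\end{equation}
For each head, define $f^h_t(x)=A(t)x-b(t)$ on the sphere $|x|=\rho$. For large $S$ and $t\in[S,S+1]$, we have $|A(t)x|>|b(t)|$ on this sphere. So $f^h_t$ has no zero and has degree $\pm1$.

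\emph{The skills are learned inside it.} For the wall skill $g$, let $q^\circ=\sqrt\lambda\,A_S^{-\top}g$, so that $|q^\circ|\le\lambda^{-1/2}$. By \eqref{eq:lazy}, its margins satisfy
\[
\ip{q^\circ}{b(t)-A(t)x}=-\sqrt\lambda\,\ip{g}{x}+o(1)\to\infty\qquad(x\in T_g),
\]
uniformly on $[S,S+1]$. For base skill $a$, let $q^\circ$ be its query at the switch. Its margin is at least $2|q^\circ|\,(|A_Se_a|-O(1))$, which tends to infinity. If the queries were reset, take $q^\circ=\sqrt\lambda\,A_S^{-\top}e_a$ instead, which has margin $2\sqrt\lambda+o(1)$.

In every case, $|q(S)-q^\circ|=o(1)$, and the skill's loss $\ell_t(q^\circ)$ under the keys at time $t$ is uniformly $o(1)$ on $[S,S+1]$. The query follows $\dot q=-\nabla\ell_t(q)$, and $\ell_t$ is convex. Therefore
\[
\frac{d}{dt}\,\tfrac12|q-q^\circ|^2\le\ell_t(q^\circ)-\ell_t(q),\qquad\text{so}\qquad\int_S^{S+1}\ell_t(q(t))\,dt=o(1).
\]
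Summing over the skills gives a time $t_1\in[S,S+1]$ at which their total loss is $o(1)$. For large $S$ every skill is then carried. Since $L_Q\le\ln2$,
\begin{equation}
L(t_1)\le c\ln2+o(1).
\label{eq:low}
\end{equation}

\emph{Every exit loses $k$ skills.} Follow any continuous path from the state at $t_1$. The sphere $|x|=\rho$ lies in $\conv\{\pm e_a\}$. So Lemmas~\ref{lem:cage} and~\ref{lem:basic}(b) give $\alpha_h\le\frac12$ up to and including the first zero of $f^h$. The same reasoning applies on $[S,t_1]$. At that first zero, $b=Ax$ for a point $x$ lying in at least $k$ of the simplices $\conv T_g$. The corresponding wall skills of head $h$ have mass at most $\frac12$. This proves the claim about paths.

\emph{The flow does not exit.} Suppose that, along the flow, some $f^h$ has a zero, and let $t_0>t_1$ be the first such time over all heads. At $t_0$ every $\alpha_h$ is at most $\frac12$, so $L_Q\ge\ln2-2^{-K}$. Also, $k$ wall skills each have loss at least $\ln2$. Since $c\le2^{K-1}k$,
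\[
L(t_0)\ \ge\ k\ln2+c\ln2-c\,2^{-K}\ \ge\ c\ln2+k\big(\ln2-\tfrac12\big).
\]
For large $S$ this contradicts \eqref{eq:low}, because $L$ does not increase. So no $f^h$ ever has a zero, and every $\alpha_h$ stays at most $\frac12$.

This proves (ii) and the first claim of (iii). Resetting the queries and redrawing the keys returns the model to the situation of (i), which proves the second claim. \qed

\end{document}
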